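# Reflected Neural SDEs - Infinite-depth limits of feedforward networks with near-identity weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose layers end with a nonlinear activation have been thought to admit no diffusion limit. We study such networks when each weight matrix is the identity plus Gaussian noise of order $L^{-1/2}$, where $L$ is the depth, and the biases are Gaussian of the same order. Among nondecreasing 1-Lipschitz activations, a nondegenerate limit exists exactly when the activation is the identity on an interval. The limit is a non-explosive reflected stochastic flow. For nonlinear activations of this kind, it yields a prior with full support on continuous functions if and only if the width exceeds the input dimension. For ReLU, gradient descent on the hidden layers fits distinct inputs at a linear rate, with a width, a step size and a rate that do not depend on the depth. The required width is a polynomial of very large degree in the sample size and the conditioning of the data.

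## 1 Introduction

This work concerns the random function computed by a network of width $D$ as its depth $L$ tends to infinity. Peluchetti and Favaro [16] ask three things of such a limit. The output should: i) depend on the input; ii) not be perfectly correlated across inputs; iii) be neither deterministic nor infinite. They obtain diffusion limits for identity ResNets $x_{l+1}=x_l+\phi(W_lx_l+b_l)$. They also argue that feedforward networks and the original ResNet [9] are excluded, because a nonlinearity applied last keeps the increments from vanishing.

Their limit falls short of the flexible prior that motivates it. If $\phi''(0)=0$, it is an affine function of the input. Otherwise its drift is quadratic, and explosion is not ruled out.

The exclusion argument asks the increments to vanish everywhere in $\mathbb R^D$. A ReLU network, however, only visits the positive orthant, where ReLU does nothing. We therefore consider

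$$x_{l+1}=\psi\big((\mathrm{Id}+W_l)x_l+b_l\big),\qquad l=0,\dots,L-1. \tag{1}$$

This is both a feedforward network and the original ResNet with a one-layer residual branch. With Gaussian parameters of order $L^{-1/2}$ and $\psi$ nondecreasing and 1-Lipschitz, we determine when (1) has a limit and when that limit has full support. For ReLU we then show that the network stays trainable as $L\to\infty$ at a fixed, sufficiently large width. The earlier guarantee for these blocks, taken without biases, needs a width of order $L^7$ [23].

## 2 Reflected Neural SDE Limits

### 2.1 Reflected Diffusions

Let $\Lambda\subset\mathbb R$ be a closed interval with nonempty interior, and let $\Pi$ be the coordinatewise projection onto it. Let $\mathbf W_t\in\mathbb R^{D\times D}$ and $\mathbf b_t\in\mathbb R^D$ have independent Brownian entries with variances $\sigma_w^2t/D$ and $\sigma_b^2t$, where $\sigma_w,\sigma_b>0$. Consider

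$$dX_t=d\mathbf W_t\,X_t+d\mathbf b_t+dK_t,\qquad X_0=x\in\Lambda^D. \tag{2}$$

Here $X_t\in\Lambda^D$, and $K^j$ has bounded variation. It increases only when $X^j$ is at the lower end of $\Lambda$ and decreases only when $X^j$ is at the upper end. Equation (2) has a unique strong solution $X_t(x)$, defined for all times [21]. All of its nonlinearity comes from $K$.

### 2.2 Parameters and Activation Functions

**Assumption 2.1** (Parameters). *With $\Delta t=1/L$, the pair $(W_l,b_l)$ is the increment of $(\mathbf W,\mathbf b)$ over $[l\Delta t,(l+1)\Delta t]$.*

Thus all entries are independent centred Gaussians, with variances $\sigma_w^2\Delta t/D$ and $\sigma_b^2\Delta t$.

**Assumption 2.2** (Activation). *The function $\psi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz. We write $\Lambda=\{y:\psi(y)=y\}$.*

Since $y-\psi(y)$ is nondecreasing, $\Lambda$ is a closed interval, a point, or empty. It is $[0,\infty)$ for ReLU, leaky ReLU and ELU, and a bounded interval for hard tanh. It is a point for tanh and empty for softplus.

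The next statement corrects the exclusion argument. It holds for arbitrary parameter distributions.

**Proposition 2.1.** *Let $\psi$ be continuous and nondecreasing, and let $(A_L,a_L)$ be random matrices and vectors. If $\psi(A_Lx+a_L)\to x$ in probability for every $x$ in a nonempty open set, then $\psi$ is affine and nonconstant on some interval.*

### 2.3 Limits in Function Space

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, fix $D$ and let $L\to\infty$ in (1).*

*(a) If $\Lambda$ has nonempty interior, then $X_t(x)$ has a jointly continuous version. In probability, $x_{\lfloor tL\rfloor}(x)\to X_t(x)$ uniformly over $t\in[0,1]$ and over inputs $x$ in compact subsets of $\Lambda^D$.*

*(b) If $\Lambda=\{y_*\}$, then $x_L\to(y_*,\dots,y_*)$ in probability for every input.*

*(c) If $\Lambda$ is empty, then $\max_l|x_l|\to\infty$ in probability for every input.*

The limit sees $\psi$ only through $\Lambda$, so ReLU, leaky ReLU and ELU give the same flow. We now add input and output layers:

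$$f(z)=w^\top X_1\big(\Pi(Vz+v)\big)+w_0,\qquad z\in[0,1]^d,$$

where $V,v,w,w_0$ have independent nondegenerate Gaussian entries and are independent of $(\mathbf W,\mathbf b)$.

**Theorem 2.2.** *Let $\Lambda$ have nonempty interior. The law of $f$ gives positive mass to every nonempty open subset of $C([0,1]^d)$ if and only if $\Lambda\ne\mathbb R$ and $D\ge d+1$.*

When these conditions hold, desiderata i), ii) and iii) follow at once. The same infinitely deep prior is then both non-explosive and able to approximate every continuous function.

### 2.4 Gradients and Training

From now on $\psi$ is ReLU, and Assumption 2.1 is in force. The *gate* $\Gamma_l$ is the diagonal matrix with entry 1 where the pre-activation of layer $l$ is positive and 0 where it is negative. Either value is allowed at a tie.

Put $c_0=\sigma_b\sqrt D/\sigma_w$. A *perturbation of size $\rho$* adds to each $(W_l,b_l)$ a pair $(W_l',b_l')$ such that $H_l=[W_l',\,b_l'/c_0]$ has operator norm at most $\rho\Delta t$. It may depend on all the parameters, as training updates do.

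**Theorem 2.3.** *For each $r\ge1$ there is $C=C(\sigma_w,\sigma_b,r)$ such that, for all $D$ and $L$, the following holds with probability at least $1-e^{-rD}$. For every input in $[0,\infty)^D$, every perturbation of size 1 and all $s<t\le L$, the gates of the perturbed network satisfy*

$$\big\|\Gamma_{t-1}(\mathrm{Id}+W_{t-1}+W'_{t-1})\cdots\Gamma_s(\mathrm{Id}+W_s+W'_s)\big\|\le C .$$

*With the same lower bound on the probability, all the maps $X_t$, $t\le1$, are $C$-Lipschitz.*

This bound cannot be proved by treating the gates as arbitrary.

**Proposition 2.2.** *For fixed $D\ge2$, the maximum of $\|\Gamma_{L-1}(\mathrm{Id}+W_{L-1})\cdots\Gamma_0(\mathrm{Id}+W_0)\|$ over all sequences of diagonal 0/1 matrices tends to infinity in probability as $L\to\infty$.*

Our proof shows instead that the gates which actually occur close only on a thin set of layers. This holds at every scale, for all inputs and perturbations simultaneously.

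For training, take inputs $z_1,\dots,z_n$ in the unit ball of $\mathbb R^d$ and labels $y_a\in[-1,1]$. Let $\lambda$ be the least eigenvalue of the matrix

$$\Big(\mathbb E\big[\mathrm{ReLU}(g^\top z_a+g_0)\,\mathrm{ReLU}(g^\top z_b+g_0)\big]\Big)_{a,b},$$

with $(g,g_0)$ standard Gaussian. Then $\lambda\le1$. Also $\lambda>0$ for distinct inputs, because these functions of $(g,g_0)$ have their kinks on distinct hyperplanes.

Let $f_\theta(z)=w^\top x_L(\mathrm{ReLU}(Vz+v))$. Here $V,v$ have standard Gaussian entries, $w\sim\mathcal N(0,\mathrm{Id}/D)$, and all three are independent and frozen. The vector $\theta$ lists the hidden parameters $(W_l,b_l)$, each divided by its initial standard deviation. We run gradient descent with step size $\eta$ on $\mathcal L(\theta)=\frac12\sum_a(f_\theta(z_a)-y_a)^2$, computing gradients by backpropagation.

**Theorem 2.4.** *There are $c,C>0$, depending only on $\sigma_w,\sigma_b$, with the following property. Let $\lambda>0$, $\delta\in(0,1)$, $0<\eta\le c/n$ and $D\ge(Cn/(\lambda\delta))^C$. Then for every $L\ge1$, with probability at least $1-\delta$,*

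$$\mathcal L(\theta_k)\le\big(1-c\,\eta\lambda^3/n^2\big)^k\,\mathcal L(\theta_0)\qquad\text{for all }k\ge0 .$$

All proofs are in the Appendix.

## 3 Related Work and Conclusions

Diffusion limits of identity ResNets are developed in [16, 17, 8, 15]. For feedforward networks, [13] obtains a limit by reshaping the activation while width and depth grow together. Here the activation and the width stay fixed. Identity initialization for ReLU recurrent networks appears in [12].

The closest model is that of [24], where the post-activation ResNet with deterministic weights is read as a differential inclusion in the orthant. For ReLU and a single input, Theorem 2.1(a) is the classical convergence of the projected Euler scheme [19]. Theorem 2.2 rests on the max-min strings of [7], and its converse uses the obstruction behind [7, 10].

The closest training result is [23], which extends [1]. It treats bias-free blocks of the form (1), with noise smaller than ours by a logarithmic factor, and needs width of order $n^8L^7$. Its Jacobian bound concerns finitely many inputs and needs width of order $\log L$. The last step of our proof is the kernel argument of [5]. Lipschitz constants of centred ReLU networks are studied in [4].

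Derivatives of reflected flows with additive noise are treated in [2, 18]. With multiplicative noise, reflected rough equations can lose uniqueness [6], by a mechanism akin to Proposition 2.2. That paper suggests nondegenerate noise as a remedy, and our thinness argument exploits it. The dyadic expansion in Appendix B adapts ideas of [14, 3].

Several restrictions remain. The residual branch has one layer, biases are present, and Theorems 2.3 and 2.4 are proved for ReLU only. Theorem 2.4 is in the lazy regime, and its kernel lower bound uses the features of the input layer. Its constants are far too large for practical use. What it establishes is that depth imposes no cost on the width.

## A Proofs of the Limit Theorems

Let $\mathcal S$ be the Skorokhod map, which reflects a càdlàg path in $\Lambda$, applied coordinatewise. In each coordinate it is 2-Lipschitz for the supremum norm [11]. Equation (2) says that $X=\mathcal S(x+\int(d\mathbf W X+d\mathbf b))$.

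*Proof of Proposition 2.1.* Let the first coordinate $y$ of $x$ range over an open interval $O$, and fix the others. The first output is $\psi(\alpha_Ly+\beta_L)$ for some random $\alpha_L,\beta_L$. For all but countably many $y\in O$, the set $\psi^{-1}(y)$ is a single point, and monotonicity forces $\alpha_Ly+\beta_L$ to converge to it in probability. Using two such values of $y$, we see that $(\alpha_L,\beta_L)$ converges to a constant $(\alpha,\beta)$. By continuity, $\psi(\alpha y+\beta)=y$ on $O$. □

*Proof of Theorem 2.1.* Put $\zeta_l=W_lx_l+b_l$ and $U_l=\sum_{i<l}\zeta_i$, and write $x_l=x_0+U_l+K_l$.

Suppose first that $y_*\in\Lambda$. Then $|x_{l+1}-y_*1|\le|x_l-y_*1+\zeta_l|$, so $\mathbb E|x_l|^4$ is bounded uniformly in $l$ and $L$. Hence $\max_l|U_l|$ is bounded in $L^4$, and $\max_l|\zeta_l|\to0$ in $L^4$.

Fix $\varepsilon>0$. There is $g>0$ such that $\psi$ moves every point at distance at least $\varepsilon$ from $\Lambda$ towards $\Lambda$ by at least $g$, without overshooting. Consider a maximal run of layers on which $x^j_l>\sup\Lambda+\varepsilon$. Its length is at most $2\max_l|U_l|/g$, plus a constant if it starts at layer 0. These lengths are bounded in probability. A run that starts after layer 0 therefore stays within $\varepsilon+o_P(1)$ of $\Lambda$. The same holds below $\Lambda$, and (b) follows.

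For (a), let $x_0\in\Lambda^D$ and $e_l=\Pi(x_l)-x_l$. We have just shown that $\max_l|e_l|\to0$ in probability. Since $|e^j_l|\le2\max_i|U_i^j|$, this also holds in $L^2$. The coordinate $K^j$ increases at a layer only if $\Pi(x^j)$ lands on the lower end of $\Lambda$, and symmetrically for decreases. Hence, exactly,

$$\Pi(x_{\lfloor\cdot L\rfloor})=\mathcal S\big(x_0+U_{\lfloor\cdot L\rfloor}+e_{\lfloor\cdot L\rfloor}\big).$$

Moreover $U_{\lfloor tL\rfloor}$ differs from $\int_0^t(d\mathbf W_s\,x_{\lfloor sL\rfloor}+d\mathbf b_s)$ by a term whose supremum tends to 0 in $L^2$. The Lipschitz property of $\mathcal S$ and Doob's inequality give

$$\mathbb E\sup_{s\le t}|x_{\lfloor sL\rfloor}-X_s|^2\le o(1)+C\int_0^t\mathbb E|x_{\lfloor sL\rfloor}-X_s|^2\,ds .$$

Gronwall's lemma yields convergence for each input.

For two inputs, $|x_{l+1}-x'_{l+1}|\le|x_l-x_l'|\,|(\mathrm{Id}+W_l)n_l|$, where the unit vector $n_l$ depends on earlier layers only. By rotation invariance the last factors are i.i.d. They have mean at least 1, and $p$-th moment at most $1+C_p\Delta t$ for even $p$. Doob's inequality gives $\mathbb E\max_l|x_l-x_l'|^p\le C_p|x_0-x_0'|^p$. Kolmogorov's criterion then gives equicontinuity in probability and a continuous version of $X$. This proves (a).

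In case (c), $\psi(y)-y$ has constant sign and is bounded away from 0 on bounded sets. On the event $\max_l|x_l|\le R$ we thus have $|K_L|\ge g_RL$ with $g_R>0$, up to an event of vanishing probability. But $K_L=x_L-x_0-U_L$, and $U$ stopped when $|x_l|$ exceeds $R$ is bounded in $L^2$. So the event has vanishing probability. □

*Proof of Theorem 2.2.* If $\Lambda=\mathbb R$, then $f$ is affine.

Let $D\le d$. Pad the layers of a finite network to width $d$, perturb its affine maps to invertible ones, and add $\varepsilon y$ to its activations. This shows that the network is a uniform limit of affine functionals of continuous injections $\mathbb R^d\to\mathbb R^d$. By invariance of domain, these attain their maximum over the cube on its boundary. The property is closed under uniform limits, so $f$ has it almost surely, and the support is not full.

Now let $\Lambda\neq\mathbb R$ and $D\ge d+1$. For continuous $g,g':[0,1]^d\to\Lambda^D$, write $g\leadsto g'$ if, for each $\varepsilon>0$, there are arbitrarily small $t>0$ with $\Pr(\|X_t\circ g-g'\|_\infty<\varepsilon)>0$. For given $t,\varepsilon,g'$, the set of $g$ for which this probability is positive is open, by continuity of $X_t$ and Fatou's lemma. Together with the independence of the Brownian increments, this makes $\leadsto$ transitive. We use two moves.

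*Translation: $g\leadsto\Pi(g+a)$ for every $a\in\mathbb R^D$.* Adding the drift $a/t$ to $\mathbf b$ on $[0,t]$ gives an equivalent law. Under it, $X_t(x)\to\Pi(x+a)$ in probability as $t\downarrow0$, since $\mathcal S$ is Lipschitz and the stochastic integrals vanish. The drift cancels in differences, so $\mathbb E|X_t(x)-X_t(x')|^p\le C_p|x-x'|^p$ uniformly in $t\le1$. The convergence is therefore locally uniform.

*Affine move: $g\leadsto Qg+a$ if $\det Q>0$ and both maps take values in the interior of $\Lambda^D$.* Join the identity to $x\mapsto Qx+a$ by a smooth path of orientation-preserving affine maps that keeps the image of $g$ in the interior. To do so, shrink the image towards an interior point, deform it, and expand it. Without $K$, the flow (2) is a diffusion on the affine group whose noise spans every direction. By the support theorem [20], it stays uniformly close to the path with positive probability, and then no reflection occurs. This works for every duration $t>0$.

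Fix an interior point $m$ and a small $\varepsilon_0$, and put $g_0(z)=m+\varepsilon_0(z,0,0)$. Call a function $h$ *reachable* if $g_0\leadsto m+\varepsilon(z,h(z),0)$ for all small $\varepsilon$. Affine functions are reachable by the affine move.

Let $h$ be reachable and $\ell$ affine. An affine move leads to $m+\varepsilon(\pm z_1,z_2,\dots,z_d,\pm(h-\ell),0)$, with equal signs. Translate coordinate $d+1$ so that $m_{d+1}$ goes to a finite endpoint of $\Lambda$, translate back, and undo the affine move. The two choices of sign produce $\max(h,\ell)$ and $\min(h,\ell)$.

The functions obtained from an affine function by successive maxima and minima with affine functions are dense in $C([0,1]^d)$ [7, Section 2]. So a dense set of functions is reachable. The identity affine move fills the remaining time up to 1. Finally, with positive probability the input layer is as close as we wish to $g_0$, and the output layer to $x\mapsto(x_{d+1}-m_{d+1})/\varepsilon$. □

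*Proof of Proposition 2.2.* Keep gate 1 open and gates $3,\dots,D$ closed. Let $\Phi_{s,t}$ be the flow of the linear SDE driven by the leading $2\times2$ block of $\mathbf W$. Let $d\varphi=\varphi\,d\mathbf W^{11}$ with $\varphi_0=1$, and put $Z_{s,t}=\Phi^{11}_{s,t}\varphi_s/\varphi_t$. If gate 2 is open only inside finitely many disjoint closed intervals $[s_i,t_i]$, the $(1,1)$ entry of the product converges in probability to $\varphi_1\prod_iZ_{s_i,t_i}$.

By Itô's formula, $Z_{s,t}=1+\int_s^t(\varphi_s/\varphi_u)\Phi^{21}_{s,u}\,d\mathbf W^{12}_u$. As $h\downarrow0$, the ratio $(Z_{s,s+h}-1)/h$ therefore converges in law to $\int_0^1\mathbf W^{21}d\mathbf W^{12}$, which is unbounded above. By Blumenthal's law, its upper limit is almost surely infinite.

Fix $M$. Fubini's theorem and Vitali's covering theorem give, almost surely, finitely many disjoint intervals of total length above $1/2$ with $Z_{s_i,t_i}>1+M(t_i-s_i)$. By continuity their endpoints can be taken rational. The limit above then exceeds $\varphi_1(1+M/2)$. There are only countably many such families and $M$ is arbitrary, which gives the claim. □

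## B Proof of the Jacobian Bound

### B.1 Gaussian Estimates

Write $\sigma=\sigma_w$, $\hat x=(x,c_0)$ and $G_l=[W_l,\,b_l/c_0]$. The entries of $G_l$ are i.i.d. $\mathcal N(0,\sigma^2\Delta t/D)$. The perturbed network is

$$x_{l+1}=\mathrm{ReLU}\big(x_l+(G_l+H_l)\hat x_l\big),\qquad \|H_l\|\le\rho\Delta t,\quad\rho\le1 .$$

For an interval of layers $I=[s,t)$, put $G_I=G_{s,t}=\sum_{l\in I}G_l$, and likewise $W_I$. Put $U_I=U_{s,t}=\sum_{l\in I}(G_l+H_l)\hat x_l$. For gates, $\Gamma_I=\Gamma_{s,t}$ denotes the product over $I$.

Let $N=\lceil\log_2L\rceil$. At *level* $k$ we write $\tau=2^{-k}$ and $t_i=\lfloor iL\tau\rfloor$. The *blocks* of level $k$ are the intervals $[t_{i-1},t_i)$. Each block $I$ splits into an earlier block $I^-$ and a later block $I^+$ of level $k+1$. A block has at most $2\tau L$ layers if $k\le N$, at least $\tau L/2$ layers if $k<N$, and at most one layer if $k=N$.

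A *cut* of a vector is a sequence, indexed by layers or by blocks, in which each coordinate keeps its value on its own interval of indices and is zero elsewhere. We fix

$$\gamma=0.02,\qquad\kappa=10^{-4},\qquad\alpha=\tfrac12-\kappa,\qquad\beta=0.009 .$$

In Lemmas B.1 to B.3, the level $k_0$ is large and the constants $c,C$ do not depend on it. The Gaussian inequalities used below are in [22].

**Lemma B.1.** *Given $r$, for $k_0$ large enough and all $D,L$, the following hold with probability at least $1-e^{-rD}/2$. They hold at all levels $k_0\le k\le N$, and for all cuts of vectors $u\in\mathbb R^D$, $v\in\mathbb R^{D+1}$ of norm at most 1.*

*(G1) For every block $I$, $\ |\sum_{l\in I}u_l^\top G_lv_l|\le\tau^\alpha$.*

*(G2) If $k<N$, then $|\sum_Iu_I^\top W_{I^+}G_{I^-}v_I|\le\tau^{1/4}$.*

*(G3) For every set $S$ of at most $\tau^{\gamma-1}D$ pairs $(j,I)$ with $j\le D$,*

$$\sum_{(j,I)\in S}\ \max_{[s,t)\subset I}|(G_{s,t}v_I)_j|^2\le\tau^{\gamma-\kappa},$$

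*and the same holds with $W_{s,t}^\top u_I$ in place of $G_{s,t}v_I$.*

*(G4) Let $m_1=\lceil\tau^{-6\gamma}\rceil$ and $m_2=m_1\lceil\tau^{-4\gamma}\rceil$. Call $(j,i)$ $v$-low if*

$$(G_{t_{i-q},t_i}v)_j\le2\tau^{1/2-\gamma}D^{-1/2}\qquad\text{for }q=1,\dots,m_1 .$$

*For each $v$ in a fixed minimal $\tau$-net of the unit sphere, and each run of $m_2$ consecutive indices $i$ in $\{m_1,\dots,2^k\}$, at most $\tau^\gamma Dm_2/8$ pairs are $v$-low.*

*Proof.* It suffices to bound each failure probability at level $k$ by $\exp(-cD\tau^{-c})$.

(G1) We have $\|u_lv_l^\top-u_l'v_l'^\top\|_F^2\le2|u_l-u_l'|^2+2|v_l-v_l'|^2$. By the Sudakov–Fernique inequality, the expected supremum is at most $\sqrt2\,\mathbb E\sup\sum_{l\in I}(g_l^\top u_l+g_l'^\top v_l)$, where $g_l,g_l'$ have independent $\mathcal N(0,\sigma^2\Delta t/D)$ entries. The supremum of $\sum_lg_l^\top u_l$ over cuts equals

$$\Big(\sum_j\max_{[s,t)\subset I}\Big|\sum_{l\in[s,t)}g_l^j\Big|^2\Big)^{1/2}.$$

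Its mean is at most $C\sqrt\tau$ by Doob's inequality, and likewise for $v$. Each variable in the original supremum has variance at most $2\sigma^2\tau/D$. Gaussian concentration bounds the failure probability by $\exp(-cD\tau^{-2\kappa})$ for each of the $2^k$ blocks.

(G2) For fixed cuts the sum has the form $\sum_Ia_I\,g_I^\top g_I'$, with independent standard Gaussian vectors in $\mathbb R^D$ and $|a_I|\le\sigma^2\tau/D$. By Bernstein's inequality, its modulus exceeds $\tau^{1/4}/2$ with probability at most $2\exp(-cD\tau^{-1/2})$. There are at most $e^{CDk}$ choices of the intervals and of $u,v$ in $1/4$-nets. These nets suffice by bilinearity.

(G3) For a fixed cut and a fixed $S$ the terms are independent. Each is bounded by $2\sigma^2\tau/D$ times the squared range of a standard Brownian motion on $[0,1]$. So the sum exceeds $\tau^{\gamma-\kappa}/4$ with probability at most $2^{|S|}\exp(-cD\tau^{\gamma-1-\kappa})$. There are at most $\exp(CkD\tau^{\gamma-1})$ choices of $S$, of the intervals, and of $v$ in a $1/2$-net. This net suffices because the square root of the sum is a seminorm in $v$.

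(G4) Put $h=\tau^{-\gamma}$. Write $(G_{t_{i-q},t_i}v)_j=\sigma(\tau/D)^{1/2}B(s_q)$ for a standard Brownian motion $B$. The times $s_q$ have gaps at most 2, and $s_{m_1}\ge m_1-2$. If $(j,i)$ is $v$-low, then either $B\le3h/\sigma$ on $[0,m_1-2]$, or $B$ rises by $h/\sigma$ within a gap. This has probability at most

$$Ch/\sqrt{m_1}+2m_1e^{-h^2/(4\sigma^2)}\le C\tau^{2\gamma}.$$

Within each residue class of $i$ modulo $m_1$, a run contains $D\lceil\tau^{-4\gamma}\rceil$ independent such events. By Hoeffding's inequality, their frequency exceeds $\tau^\gamma/8$ with probability at most $\exp(-cD\tau^{-2\gamma})$. There are at most $e^{CDk}$ choices of class, run and net point. □

If $N\ge k_0$, let $\Omega$ be the event of Lemma B.1. On it, $\max_l\|G_l\|\le1$. If $N<k_0$, let $\Omega$ be the event $\max_l\|G_l\|\le C(k_0,r)$, with the constant chosen so that $\Pr(\Omega)\ge1-e^{-rD}$. Everything else in this appendix is deterministic on $\Omega$.

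### B.2 Thin Gates Give Bounded Products

To track $U$ together with $x$, we use states $\xi=(x,y,c_0)\in\mathbb R^{2D+1}$. Put $F\xi=\hat x$, $Ez=(z,z,0)$ and $M_l=EG_lF$. A *pattern* is a sequence $P_l=\mathrm{diag}(\Gamma_l,Q_l,1)$ of diagonal 0/1 matrices, and $P_{s,t}$ is its product over $[s,t)$. For $I=[s,t)$, define

$$J_I=P_{t-1}(\mathrm{Id}+M_{t-1}+EH_{t-1}F)\cdots P_s(\mathrm{Id}+M_s+EH_sF),$$

$$A_I=\sum_{l\in I}P_{l,t}M_lP_{s,l},\qquad B_I=\sum_{s\le l'<l<t}P_{l,t}M_lP_{l',l}M_{l'}P_{s,l'} .$$

Writing $\pm$ for $I^\pm$, we have

$$A_I=A_+P_-+P_+A_-,\qquad B_I=B_+P_-+P_+B_-+A_+A_- . \tag{3}$$

The pair $(j,I)$ is *touched* if $\Gamma_I^{jj}=0$. A pattern is *thin at level $k$* if at most $\tau^{\gamma-1}D$ pairs of that level are touched. No condition is placed on $Q$.

**Lemma B.2.** *On $\Omega$, let $k_0\le k\le N$, and let the pattern be thin at all levels in $(k,N]$. Then every block of level $k$ satisfies*

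$$\|A_I\|\le2\tau^\alpha,\qquad\|B_I\|\le\tau^{0.9},\qquad\|J_I-P_I-A_I-B_I\|\le6\rho\tau+C\tau^{1.39}.$$

*Proof.* For unit vectors $u,v$, the sequence $FP_{s,l}v$ is a cut, and $E^\top P_{l,t}u$ is a sum of two cuts. So (G1) gives the bound on $A_I$, for any pattern.

Iterating (3) gives $B_I=\sum_{q=k}^{N-1}T_q(I)$, where

$$T_q(I)=\sum_{I'}P_{t',t}\,A_{I'^+}A_{I'^-}\,P_{s,s'}$$

and $I'=[s',t')$ runs over the blocks of level $q$ in $I$. The bound on $A$ gives $\|T_q(I)\|\le C\tau2^{2\kappa q}$. We claim that thinness at level $q$ also gives

$$\|T_q(I)\|\le C2^{-\beta q}. \tag{4}$$

Put $u_{I'}=P_{t',t}u$ and $v_{I'}=P_{s,s'}v$. The matrices $A$ have zero $y$-columns and a zero last row. Hence $u^\top T_q(I)v=\sum_{I'}X_{I'}^\top Y_{I'}$, where $X_{I'}$ and $Y_{I'}$ are the $x$-parts of $A_{I'^+}^\top u_{I'}$ and $A_{I'^-}v_{I'}$. We compare them with

$$X^0_{I'}=W_{I'^+}^\top E^\top u_{I'},\qquad Y^0_{I'}=G_{I'^-}Fv_{I'} .$$

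By (G2), $|\sum X_{I'}^{0\top}Y^0_{I'}|\le2\cdot2^{-q/4}$.

Split $v_{I'}=v'_{I'}+v''_{I'}$ with $v'_{I'}=P_{I'}v_{I'}$. The vectors $v''_{I'}$ have disjoint supports, so $\sum|v''_{I'}|^2\le1$. Their contribution to $\sum|Y_{I'}-Y^0_{I'}|^2$ is thus at most $C2^{-2\alpha q}$.

The vectors $v'_{I'}$ form a cut and are fixed by every $P_l$ with $l\in I'$. Their contribution to coordinate $j$ of $Y_{I'}-Y^0_{I'}$ vanishes unless $(j,I')$ is touched. In that case it is, up to sign, $(G_{s'',t''}Fv'_{I'})_j$ for a subinterval $[s'',t'')$ of $I'$. So (G3) gives

$$\sum_{I'}|Y_{I'}-Y^0_{I'}|^2\le C2^{-(\gamma-\kappa)q}.$$

The same splitting of $u_{I'}$, with the transposed form of (G3), gives this bound for $X-X^0$. By (G1), $\sum|X_{I'}|^2$ and $\sum|Y_{I'}^0|^2$ are at most $C2^{2\kappa q}$. Cauchy–Schwarz proves (4), since $(\gamma-3\kappa)/2>\beta$.

For $q>k$, combine the two bounds on $T_q$ with weights $0.95$ and $0.05$. This gives $\|T_q(I)\|\le C\tau^{0.95}2^{-0.00026q}$. For $q=k$, use the first bound. Summing, $\|B_I\|\le C\tau^{0.95}\le\tau^{0.9}$.

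Finally put $S_I=P_I+A_I+B_I$ and $r_k=2^k\max_I\|J_I-S_I\|$. Then $r_N\le3\rho$. By (3),

$$S_+S_--S_I=A_+B_-+B_+A_-+B_+B_- .$$

Since $J_I=J_+J_-$, we obtain

$$r_k\le r_{k+1}\big(1+C\tau^\alpha+\tau r_{k+1}\big)+C\tau^{0.39}.$$

As long as the $r_q$ stay below 10, the product of the factors in parentheses over all levels is at most 2. Downward induction gives $r_k\le6\rho+C\tau^{0.39}\le10$. □

### B.3 Actual Gates Are Thin

**Lemma B.3.** *On $\Omega$, for every input in $[0,\infty)^D$ and every perturbation of size at most 1, the gates of the network are thin at all levels $k_0\le k\le N$. Moreover $|x_t-x_s|\le C\tau^\alpha|\hat x_s|$ for every block $[s,t)$ of such a level.*

*Proof.* We use downward induction on $k$. Assume thinness at all levels in $(k,N]$, so that Lemma B.2 applies to each block $I=[s,t)$ of level $k$.

Apply $J_I$ to $(x_s,0,c_0)$. The $x$-part of the result is $x_t$. Given times $t^j\in[s,t]$, close $Q^{jj}$ only at layer $t^j-1$, or never if $t^j=s$. The $y$-part is then $(U^j_{t^j,t})_j$. Since $\|J_I-P_I\|\le C\tau^\alpha$ for all such choices,

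$$\sum_j\omega_j^2\le C\tau^{2\alpha}|\hat x_s|^2,\qquad\text{where }\ \omega_j=\max_{[s',t')\subset I}|U^j_{s',t'}| .$$

The recursion gives $x_t^j=\max(x_s^j+U^j_{s,t},\ \max_{s<s'\le t}U^j_{s',t})$, so $|x^j_t-x^j_s|\le\omega_j$. If $(j,I)$ is touched, then looking at the first closed gate gives $x_s^j\le\omega_j$. Therefore

$$|x_t-x_s|+|(\mathrm{Id}-\Gamma_I)x_s|+|(\mathrm{Id}-\Gamma_I)x_t|\le C\tau^\alpha|\hat x_s|. \tag{5}$$

Now take $Q=\mathrm{Id}$. The $y$-part of $(P_I+A_I)(x_s,0,c_0)$ is

$$G_I\hat x_s-\sum_{l\in I}W_l(\mathrm{Id}-\Gamma_{s,l})x_s .$$

The last sum involves a cut of $(\mathrm{Id}-\Gamma_I)x_s$. By (G1), (5) and Lemma B.2,

$$|U_I-G_I\hat x_s|\le C\tau^{0.9}|\hat x_s| . \tag{6}$$

Consider a run of $m_2$ indices as in (G4), together with the $m_1$ preceding blocks. Let $a$ be the norm of $\hat x$ at the start of these blocks, and let $v$ be the net point nearest to its direction. By (5), $|\hat x_{t_i}-av|\le Cm_2\tau^\alpha a$ throughout. By (6) and (G1), for $i$ in the run and $q\le m_1$,

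$$|U_{t_{i-q},t_i}-a\,G_{t_{i-q},t_i}v|\le Cm_1(\tau^{0.9}+m_2\tau^{2\alpha})a\le C\tau^{0.67}a . \tag{7}$$

Suppose that $j$ is touched in the block ending at $t_i$, and that $(j,i)$ is not $v$-low. We have $x^j_{t_i}\ge U^j_{t_{i-q},t_i}$ for every $q$. So either $x^j_{t_i}$, or the modulus of coordinate $j$ of one of the $m_1$ error vectors in (7), exceeds $a\tau^{1/2-\gamma}D^{-1/2}$. By (5) and (7), for each $i$ the number of such $j$ is at most

$$CD\,(\tau^{2\alpha}+m_1\tau^{1.34})\,\tau^{2\gamma-1}\le CD\tau^{2\gamma-2\kappa}.$$

Cover $\{m_1,\dots,2^k\}$ by runs of total length at most $2/\tau$. By (G4), the number of touched pairs is at most

$$Dm_1+\frac{2D}\tau\Big(\frac{\tau^\gamma}8+C\tau^{2\gamma-2\kappa}\Big)\le\tau^{\gamma-1}D .$$

This completes the induction. □

*Proof of Theorem 2.3.* Constants may now depend on $k_0$. If $N<k_0$, then $L$ and $\max_l\|G_l\|$ are bounded, and the Jacobian bound is immediate.

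Otherwise, Lemmas B.2 and B.3 give $\|J_I-P_I\|\le C\tau^\alpha$ at all levels $k_0\le k\le N$, for the actual gates and any $Q$. Every interval of layers is a disjoint union of at most $2^{k_0}$ blocks of level $k_0$ and at most two blocks of each finer level. Hence $\|J_{s,t}\|\le C$. The product in the theorem is the leading $D\times D$ block of $J_{s,t}$.

Along a segment of inputs the network is continuous and piecewise affine, so each map $x_0\mapsto x_l$ is $C$-Lipschitz. Theorem 2.1 and Fatou's lemma transfer this bound to $X$. □

We record further consequences on $\Omega$. The same decomposition into blocks gives

$$|x_l-x_0|\le C(l/L)^\alpha|\hat x_0|,\qquad\|J_{s,t}-P_{s,t}\|\le C\tau^\alpha, \tag{8}$$

the latter when $[s,t)$ lies in a block of level $k\in[k_0,N]$.

Next, move the perturbation linearly from $0$ to $H$, with $Q$ fixed. The state $\xi_t$ is continuous and piecewise polynomial along this path. Its derivative is $\sum_{l<t}J_{l+1,t}P_lEH_l\hat x_l$, which has norm at most $C\rho|\hat x_0|$. Choose $Q$ as in Lemma B.3, and mark the perturbed network by a tilde. We obtain

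$$\max_l|\tilde x_l-x_l|^2+\sum_j\max_{s<t}|\tilde U^j_{s,t}-U^j_{s,t}|^2\le C\rho^2|\hat x_0|^2 . \tag{9}$$

## C Proof of the Training Theorem

Take $r=1$ and $\rho=D^{-1/4}$, with $D$ large. "With high probability" means with probability at least $1-CD^{-c}$, uniformly in $L$. Fix one input. We work on $\Omega\cap\{|w|\le2,\ |\hat x_0|^2\le CD\}$, which has high probability.

Here $J,A,B,T_q$ denote leading $D\times D$ blocks. The matrices of Appendix B are block triangular after reordering, so this convention respects products. A tilde marks a perturbed network, and its absence marks the network at initialization. The gradient with respect to layer $l$ is

$$\nabla_lf=\sigma(\Delta t/D)^{1/2}\,p_l\hat x_l^\top,\qquad p_l=\Gamma_lJ_{l+1,L}^\top w . \tag{10}$$

Its norm is at most $C\sqrt{\Delta t}$, also after any perturbation of size $\rho$.

Given the past, the increments of $U_{0,l}$ are isotropic Gaussian. After filling in Brownian bridges, we may write $U_{0,l}=\mathbf B(a_l)$, where $\mathbf B$ is a standard $D$-dimensional Brownian motion independent of $x_0$. The clock satisfies $a_{l+1}-a_l=\sigma^2\Delta t|\hat x_l|^2/D$, which lies in $[\sigma_b^2\Delta t,\,C\Delta t]$ on our event.

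**Lemma C.1.** *With high probability, $|p_l|\ge c$ for all $l$.*

*Proof.* By Hoeffding's inequality, with high probability at least $cD$ coordinates have $x_0^j\ge1$ and $\mathbf B^j>-1$ on $[0,C]$. Their gates never close, so

$$J_{0,L}^{jj}=1+\sum_l(W_lJ_{0,l})_{jj}.$$

For every $j$, this sum is a martingale with second moment at most $\sigma^2e^{\sigma^2}/D$, because $\mathbb E|J_{0,l}e_j|^2\le(1+\sigma^2\Delta t)^l$. The expected number of $j$ for which its modulus exceeds $1/2$ is therefore bounded. Hence $\|J_{0,L}\|_F^2\ge cD$ with high probability.

Given the hidden network, $|J_{0,L}^\top w|^2$ has mean $\|J_{0,L}\|_F^2/D$ and variance at most $2\|J_{0,L}\|^4/D$. So $|J_{0,L}^\top w|\ge c$ with high probability. Finally, $J_{0,L}^\top w=J_{0,l}^\top(\mathrm{Id}+W_l)^\top p_l$, and these matrices are bounded. □

**Lemma C.2.** *With high probability, $|\nabla\tilde f-\nabla f|\le CD^{-c}$ for all perturbations of size $\rho$ and all choices of gates at ties.*

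*Proof.* By (9) and (10), it suffices to show $\sum_l\Delta t\,|\tilde p_l-p_l|^2\le CD^{-c}$. Put $q=\lceil(\log_2D)/2000\rceil$, $k=\lceil\beta^2q/4\rceil$ and $\tau=2^{-k}$.

*Step 1: few coarse gates change.* Let $S$ be the set of $j$ such that $\tilde\Gamma_I^{jj}\ne\Gamma_I^{jj}$ for some block $I$ of level $q$. We claim that with high probability, for all perturbations,

$$|S|\le C2^{2q}D^{71/72}. \tag{11}$$

For a nonempty block $I=[s,t)$, put $\mu_I^j=\min_{s<t'\le t}(x_s^j+U^j_{s,t'})$. The pair $(j,I)$ is touched if $\mu^j_I<0$ and untouched if $\mu^j_I>0$. Let $\varepsilon=D^{-1/8}$. By (9), in each block at most $CD^{3/4}$ coordinates have $|\tilde\mu_I^j-\mu_I^j|>\varepsilon$. It remains to count the pairs with $|\mu_I^j|\le\varepsilon$.

Suppose $L\le D^{1/24}$. Each $x^j_s+U^j_{s,t'}$ has density at most $C\sqrt L$, so $\Pr(|\mu_I^j|\le\varepsilon)\le C\varepsilon L^{3/2}\le CD^{-1/16}$. Markov's inequality gives (11).

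Suppose $L>D^{1/24}$, and put $h=D^{-1/24}$. Let $R^j$ be $x_0^j+\mathbf B^j$ reflected at 0, and put

$$\nu^j(a,a')=R^j(a)+\min_{[a,a']}\big(\mathbf B^j-\mathbf B^j(a)\big).$$

Round $a_s$ down and $a_t$ up to multiples $a,a'$ of $h$. With high probability, the Brownian modulus of continuity gives $|\mu_I^j-\nu^j(a,a')|\le C\sqrt{h\log D}\le h^{1/3}$ for all $j$ and $I$. Also $a'-a\ge\sigma_b^22^{-q}/2$.

For fixed $a,a'$ with this gap, the $\nu^j$ are independent and have densities at most $C2^{q/2}$. Apply Hoeffding's inequality and a union bound over the $O(h^{-2})$ pairs $(a,a')$. With high probability, for each pair at most $C2^{q/2}h^{1/3}D$ coordinates have $|\nu^j|\le2h^{1/3}$. Since $\varepsilon\le h^{1/3}=D^{-1/72}$, this gives (11).

*Step 2: backward vectors are spread out.* The initial hidden network is independent of $w$. Take at most $D$ matrices of norm at most $C$ that are determined by this network. With high probability, their products with $w$ have all coordinates bounded by $C\sqrt{\log D/D}$. By (11), the restriction of each such product to $S$ has norm at most

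$$\epsilon_D=C2^qD^{-1/144}\sqrt{\log D}.$$

*Step 3: comparison.* For a block $I=[s,t)$, put $\pi_I=J_{t,L}^\top w$. Telescoping over the blocks of one level and using Theorem 2.3,

$$\max_I|\tilde\pi_I-\pi_I|\le C\sum_I|(\tilde J_I-J_I)^\top\pi_I| . \tag{12}$$

If $L\le2^q$, apply (12) at level $q$, where nonempty blocks are single layers. Step 2 gives $|\tilde p_l-p_l|\le C(2^q\epsilon_D+\rho)\le CD^{-c}$, and we are done. Assume from now on that $L>2^q$.

For any block $I=[s,t)$ of level between $k$ and $q$, and for both networks,

$$\Big\|A_I-\sum_{I'}\Gamma_{s',t}W_{I'}\Gamma_{s,t'}\Big\|\le C2^{-\beta q}, \tag{13}$$

where $I'=[s',t')$ runs over the blocks of level $q$ in $I$. To see this, write $u^\top A_Iv=\sum_{I'}u_{I'}^\top A_{I'}v_{I'}$, and split $u_{I'}$ and $v_{I'}$ as in Lemma B.2. The terms with $u',v'$ give exactly the sum in (13). Those with $u'',v''$ total at most $C2^{-\alpha q}$ by Cauchy–Schwarz. The mixed terms are sums over touched pairs, because $u''$ and $v''$ are supported there. By Cauchy–Schwarz and (G3), they total at most $C2^{-(\gamma-\kappa)q/2}$.

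Now let $I$ have level $k$, and put $q_1=\lceil\beta q/2\rceil$. In $B_I=\sum_{q'}T_{q'}(I)$, discard the levels $q'\ge q_1$. By (4), this costs $C2^{-\beta q_1}$. In $A_I$ and in the at most $2^{q_1}$ remaining products, replace each $A$ by its approximation (13). This costs $C2^{q_1-\beta q}$.

By Lemma B.2, $J_I$ is then within $C(\rho\tau+\tau^{1.39}+2^{-\beta^2q/2})$ of a sum of at most $C2^{3q}$ terms of the forms

$$\Gamma,\qquad\Gamma W_{I'}\Gamma,\qquad\Gamma W_{I'}\Gamma W_{I''}\Gamma .$$

Each $\Gamma$ here is a product of the gate matrices of blocks of level $q$. The same holds for $\tilde J_I$, with the same index sets and with $\tilde\Gamma$ in place of $\Gamma$.

Apply the transpose of one term to $\pi_I$, and exchange its gates one at a time. Each exchange acts only on the coordinates in $S$, and the exchanges can be ordered so that each acts on a vector covered by Step 2. So the total change is at most $C\epsilon_D$. Thus (12) at level $k$ gives

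$$\max_I|\tilde\pi_I-\pi_I|\le C\big(\rho+\tau^{0.39}+2^{k-\beta^2q/2}+2^{k+3q}\epsilon_D\big)\le CD^{-c}.$$

For $l\in I$, (8) gives $|p_l-\Gamma_{l,t}\pi_I|\le C\tau^\alpha$, and likewise for the perturbed network. Hence

$$|\tilde p_l-p_l|\le CD^{-c}+|(\mathrm{Id}-\Gamma_I)\pi_I|+|(\mathrm{Id}-\tilde\Gamma_I)\pi_I| .$$

By thinness at level $k$ and Step 2, the squares of the last two terms have average at most $C\tau^\gamma\log D\le CD^{-c}$ over $l$. □

*Proof of Theorem 2.4.* Apply both lemmas to all $n$ inputs. Let $\mathcal G(\theta)$ be the matrix whose rows are the $n$ gradients, and put $\mathcal G_0=\mathcal G(\theta_0)$. By (10), $\mathcal G_0\mathcal G_0^\top$ is $\sigma^2\Delta t$ times the sum over $l$ of the entrywise products of two Gram matrices: that of the vectors $p_l(z_a)$ and that of the vectors $\hat x_l(z_a)/\sqrt D$.

By Chebyshev's inequality, the Gram matrix of the $x_0(z_a)/\sqrt D$ has least eigenvalue at least $\lambda/2$, except with probability $Cn^2/(\lambda^2D)$. By (8), the least eigenvalue stays above $\lambda/4$ for $l\le c(\lambda/n)^2L$. Schur's product inequality and Lemma C.1 give

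$$\lambda_*\mathrm{Id}\preceq\mathcal G_0\mathcal G_0^\top\preceq Cn\,\mathrm{Id},\qquad\lambda_*=c\lambda^3/n^2 .$$

Let $e_k$ be the vector of residuals at step $k$. Since $\mathbb E f_{\theta_0}(z_a)^2\le C$, we have $|e_0|^2\le Cn/\delta$ with probability at least $1-\delta/2$. Under the width condition, all the other exceptional events have total probability at most $\delta/2$.

Suppose that, for all $i\le k$, the iterate $\theta_i$ is a perturbation of size $\rho$ and $|e_i|\le(1-\eta\lambda_*/2)^i|e_0|$. By (10), the perturbation at step $k+1$ satisfies

$$\|H_l\|\le\frac{C\Delta t}{\sqrt D}\,\eta\sqrt n\sum_{i\le k}|e_i|\le\frac{Cn\,\Delta t}{\lambda_*\sqrt{\delta D}}\le\rho\Delta t .$$

So the whole segment from $\theta_k$ to $\theta_{k+1}$ consists of perturbations of size $\rho$. The outputs are continuous and piecewise polynomial along it. Therefore

$$e_{k+1}=\big(\mathrm{Id}-\eta\,\bar{\mathcal G}\,\mathcal G(\theta_k)^\top\big)e_k,$$

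where $\bar{\mathcal G}$ is the average of $\mathcal G$ over the segment. By Lemma C.2,

$$\|\bar{\mathcal G}\,\mathcal G(\theta_k)^\top-\mathcal G_0\mathcal G_0^\top\|\le CnD^{-c}\le\lambda_*/2 .$$

For $\eta\le c/n$ this gives $|e_{k+1}|\le(1-\eta\lambda_*/2)|e_k|$, which closes the induction. □
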